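# Exact Worst-Case Performance of Rademacher Embeddings on Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a Rademacher projection to $m$ dimensions can distort a set of unit vectors of Gaussian width $\epsilon\sqrt m$, where $\epsilon\le1$. Nothing else is assumed about the set or the ambient dimension. All lengths stay between $L(\epsilon)-o(1)$ and $1+\epsilon+o(1)$ for an explicit curve $L$, and both bounds are attained.

The curve lies below Gordon's Gaussian bound $1-\epsilon$ and reaches zero at $\epsilon=\sqrt{\ln2}$. The sharp escape-through-a-mesh threshold for random signs is therefore $w^2/\ln2$ rows, where $w$ is the width. No other distribution of sign matrices does better. In contrast, the normalized sum of three independent sign matrices satisfies Gordon's bounds with the Gaussian constant on every set.

The proofs rest on a transfer principle that reduces arbitrary sets to entropy inequalities for scalar random variables.

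## 1 Introduction

### 1.1 Background and Related Work

Random linear maps compress data while nearly preserving distances [8]. One of the simplest is the *Rademacher projection*
$$\Phi=m^{-1/2}R\in\mathbb R^{m\times n},\qquad R_{k,i}\ \text{independent and uniform on }\{-1,1\}.\tag{1}$$
Its action on one vector is well understood. Achlioptas [1] bounded its moments by Gaussian ones. Skorski and Temperoni [14] proved that the moments of $\|\Phi x\|^2-1$, for unit $x$, are Schur-concave in $(x_i^2)$. In this sense signs beat Gaussians, and sparse inputs are the easiest.

Applications need control of a whole set $T$ of unit vectors, such as the normalized differences of a data set. The standard data-dependent guarantee uses the *Gaussian width*
$$w(T)=\mathbf E\sup_{x\in T}\langle g,x\rangle,\qquad \omega(T)=w(T)/\sqrt m,$$
where $g$ is a standard Gaussian vector. For Gaussian projections, Gordon [6] proved that with high probability
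$$1-\omega(T)-o(1)\le\|\Phi x\|\le1+\omega(T)+o(1)\quad\text{for all }x\in T.\tag{2}$$
In particular, the kernel misses $T$ once $m$ slightly exceeds $w(T)^2$. This is the *escape through a mesh* theorem. Its constant is sharp, and $n$ plays no role in it.

The known counterparts for signs each give up part of this statement. The bounds in [9, 10, 7] cover all sets but have unspecified constants. Oymak and Tropp [13] obtain the Gaussian threshold with an error of $o(n)$ rows, which is informative when $w(T)^2$ is comparable to $n$. Webb and Lynch-Davies [18] recently obtained sharp non-asymptotic bounds that cover unit spheres of subspaces. These results suggest that (2) should hold for signs on every set. It does not, and we solve the resulting problem:

> Find the exact analogue of (2) for the projection (1), valid for every set in every ambient dimension.

### 1.2 Our Contribution

**(a) Exact distortion curves.** We find the worst-case contraction and expansion for every $\omega(T)\le1$. The worst sets for contraction consist of 2-sparse vectors, and on them signs do strictly worse than Gaussians. This reverses the picture for a single vector.

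**(b) The sharp escape threshold.** It equals $w(T)^2/\ln2$. Its necessity is the elementary fact that more than $2^m$ sign columns must repeat. Our result is that no set is worse than this obstruction.

**(c) A four-valued matrix that attains (2).** We bound the contraction for every finitely supported symmetric entry law by a one-dimensional constant. This constant is $1$ for a sum of three signs.

**(d) A transfer principle.** It derives bounds for arbitrary sets from scalar inequalities. It applies when $n$ is exponential in $m$ or larger, where Gaussian universality fails.

### 1.3 Organization

Section 2 fixes notation and lists the results we quote. Section 3 states the theorems, describes the techniques and compares the bounds. Section 4 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

Let $\xi$ be a symmetric random variable with variance one and finitely many values, and let $P$ be its law. The $m\times n$ matrix $\Xi$ has independent entries of law $P$, and $\Phi=\Xi/\sqrt m$. The *Rademacher case* is $\Xi=R$.

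The scalar $\gamma$, the vectors $g,g',h$ and the matrix $G$ are standard Gaussian, independent of each other and of $\Xi$. We write $D(\cdot\|\cdot)$ for relative entropy, $\|x\|_0$ for the number of non-zero coordinates, and $x_S$ for $x$ with the coordinates outside $S$ set to zero.

Unless stated otherwise, constants $C,c>0$ depend only on $\xi$ and on the number $\tau$ of Section 3.2. *With high probability* (whp) means with probability tending to one as $m\to\infty$, uniformly in $n$ and in the sets and vectors involved. Parameters declared fixed do not vary with $m$.

We use the following known results.

**(F1) Concentration [3].** Let $f$ be $\lambda$-Lipschitz. Suppose that $X$ is standard Gaussian, or that $f$ is convex and $X$ has independent coordinates of law $P$. Then $\mathbf P(|f(X)-\mathbf Ef(X)|>t)\le2e^{-ct^2/\lambda^2}$.

**(F2) Majorizing measures [16].** A finite $T\subset\mathbb R^n$ has partitions $\mathcal A_k$ with $|\mathcal A_k|\le2^{2^k}$ such that $\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(x)\le Cw(T)$ for all $x\in T$. Here $A_k(x)$ is the cell containing $x$.

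**(F3) A crude bound [10, 7].** If $T\subset S^{n-1}$ and $\omega(T)\le1$, then whp $\sup_T\|\Phi x\|\le C$.

**(F4) Gordon's and Slepian's inequalities [6, 17].** For finitely many pairs $(v_a,d_a)\in\mathbb R^m\times\mathbb R^n$,
$$\mathbf P\big(\min_a\|v_a+Gd_a\|<t\big)\le2\,\mathbf P\big(\min_a\big[\,\|v_a+\|d_a\|h\|-\langle g,d_a\rangle\big]\le t\big),$$
$$\mathbf P\big(\max_a\|v_a+Gd_a\|>t\big)\le2\,\mathbf P\big(\max_a\big[\,\|v_a+\|d_a\|h\|+\langle g,d_a\rangle\big]\ge t\big).$$

**(F5) Chatterjee's bound [4].** If $X,Y$ are centered Gaussian vectors in $\mathbb R^N$ whose covariances differ entrywise by at most $\delta$, then $|\mathbf E\max X_i-\mathbf E\max Y_i|\le\sqrt{4\delta\ln N}$.

**(F6) Exponential Efron–Stein inequality [2].** Let $Z$ be a function of independent variables $X=(X_k)$, and let $Z^{(k)}$ be its value after resampling $X_k$. If $\sum_k\mathbf E[(Z^{(k)}-Z)_+^2\mid X]\le v$, then $\mathbf P(Z<\mathbf EZ-t)\le e^{-t^2/(4v)}$.

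## 3 Results

### 3.1 Main Result

For $\mu\in[0,1]$ put
$$\theta(\mu)=\sqrt{(1+\mu)\ln(1+\mu)+(1-\mu)\ln(1-\mu)}.$$
Thus $\theta(\mu)^2/2$ is the relative entropy of a sign with mean $\mu$ with respect to a uniform sign. Define
$$L(\epsilon)=\min\Big\{\sqrt{1-2\mu x\sqrt{1-x^2}}\ :\ x,\mu\in[0,1],\ x\,\theta(\mu)\le\epsilon\Big\}.\tag{3}$$
The function $L$ is continuous and non-increasing, with $L(0)=1$. It vanishes exactly when $(x,\mu)=(1/\sqrt2,1)$ is feasible, that is, when $\epsilon\ge\epsilon_*:=\sqrt{\ln2}$.

**Theorem 1 (Sharp Gordon theorem for Rademacher projections).** *Let $\Phi$ be as in (1).*

**(a)** *For every $\eta>0$ there are $m_0,c_0>0$ with the following property. If $m\ge m_0$, $n$ is arbitrary, and $T\subset S^{n-1}$ has $\omega(T)\le\epsilon\le1$, then with probability at least $1-e^{-c_0m}$,*
$$L(\epsilon)-\eta\le\|\Phi x\|\le1+\epsilon+\eta\quad\text{for all }x\in T.$$

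**(b)** *For every $\epsilon\in(0,1]$ there are sets $T_m,T'_m$ of unit vectors, with widths at most $\epsilon\sqrt m$, such that in probability*
$$\min_{T_m}\|\Phi x\|\to L(\epsilon),\qquad\max_{T_m'}\|\Phi x\|\to1+\epsilon.$$
*The vectors in $T_m$ are 2-sparse.*

Lemma 1 below gives $L(\epsilon)<1-\epsilon$ on $(0,\epsilon_*]$, so contraction determines the embedding dimension. For a fixed distortion $\delta\in(0,1)$, the worst sets of width $w\to\infty$ need exactly $(1+o(1))\,w^2/L^{-1}(1-\delta)^2$ rows.

**Corollary 1 (Escape through a mesh for signs).** *For every $\eta>0$ there are $m_0,c_0>0$ such that, if*
$$m\ge\max\Big\{m_0,\ (1+\eta)\frac{w(T)^2}{\ln2}\Big\},$$
*then $\ker R$ misses $T\subset S^{n-1}$ with probability at least $1-e^{-c_0m}$.*

*Conversely, let $A$ be an $m\times m2^m$ random sign matrix with any joint law of its entries. There is a deterministic set $T$ of unit vectors with $w(T)^2\le m\ln2+\ln m$ that meets $\ker A$ with probability at least $1-1/m$.*

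*Proof.* The first claim is Theorem 1(a) with $\epsilon=\epsilon_*/\sqrt{1+\eta}$ and error $L(\epsilon)/2$. For the second, at most $2^m$ of the $n=m2^m$ columns have no duplicate. So some fixed column $j$ has a duplicate with probability at least $1-1/m$. Take $T=\{(e_j-e_i)/\sqrt2:i\ne j\}$, whose width is at most $\sqrt{\ln n}$. ∎

For other entry laws, let $\kappa(\xi)$ be the least constant such that every law $\nu$, with mean $\mu$ and standard deviation $\sigma$, satisfies
$$\mu^2+(1-\sigma)_+^2\le2\kappa(\xi)\,D(\nu\|P).\tag{4}$$
This is a two-moment relaxation of Talagrand's transport inequality [15]. The constant is finite by Pinsker's inequality.

**Theorem 2 (Three signs attain the Gaussian constant).** *For every $\xi$ and $\eta>0$ there are $m_0,c_0>0$ such that for $m\ge m_0$, every $n$ and every $T\subset S^{n-1}$,*
$$\mathbf P\Big(\inf_T\|\Phi x\|\ge1-\sqrt{\kappa(\xi)}\,\omega(T)-\eta\Big)\ge1-e^{-c_0m}.$$
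*For $\xi_k=(r_1+\dots+r_k)/\sqrt k$, with independent uniform signs $r_j$,*
$$\kappa(\xi_1)=1/\ln2,\qquad\kappa(\xi_2)\le5/4,\qquad\kappa(\xi_3)=1.$$

The upper bound in Theorem 1(a) also holds for every $\xi_k$: apply it to $\{(x,\dots,x)/\sqrt k:x\in T\}$, which has the same width as $T$. So the four-valued law $\xi_3$ satisfies both sides of (2) whenever $\omega(T)\le1$. The law $\xi_2$, which is zero half of the time, already has a better worst-case escape threshold than dense signs.

### 3.2 Techniques: Extremal Chains

A *chain* consists of a unit vector $(x_0,\dots,x_k)$ and finitely valued random variables $\zeta_0,\dots,\zeta_k$, possibly dependent. We require that $\mathbf E\zeta_0^2=1$ and that $\zeta_1,\dots,\zeta_k$ take values in the support of $P$. Put
$$D_j=\mathbf E\,D\big(\mathrm{Law}(\zeta_j\mid\zeta_0,\dots,\zeta_{j-1})\,\big\|\,P\big).$$
The *length* and the *cost* of the chain are
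$$y=\Big\|\sum_{j=0}^kx_j\zeta_j\Big\|_{L^2},\qquad W=\sum_{j=1}^k|x_j|\sqrt{2D_j}.$$
A chain describes a random row of $k$ columns that an adversary selects after seeing $\Xi$. The cost measures the width needed to make this selection possible.

A continuous function $\ell:[0,\infty)\to\mathbb R$ is a *floor* for $\xi$ if it has two properties:

- Every chain satisfies $y\ge\ell(W)$.
- For some $\tau\ge1$, the function $\ell(t)+\tau t$ is non-increasing and $\mathbf Ee^{t\xi}\le e^{\tau^2t^2/2}$ for all $t$.

The chain with $k=0$ shows that every floor satisfies $\ell(t)\le1-t$.

The curve $L$ comes from chains of signs with $k=1$. The next lemma is the reason that longer chains cannot improve on it.

**Lemma 1.** *Let $\bar L(\epsilon)=L(\epsilon)+\epsilon$. The function*
$$\Lambda(\epsilon)=\frac{1-\bar L(\epsilon)^2}{\epsilon\,\bar L(\epsilon)}$$
*is positive and non-decreasing on $(0,\epsilon_*]$. In particular, $\bar L$ is decreasing and smaller than $1$ there.*

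**Lemma 2.** **(a)** *For every $\xi$, the function $1-\sqrt{\kappa(\xi)}\,t$ is a floor.*

**(b)** *In the Rademacher case, $L(t)-(t-\epsilon_*)_+$ is a floor with $\tau=1$, and every chain satisfies $y\le1+W$.*

### 3.3 Techniques: From Chains to Sets

**Theorem 3 (Transfer principle).** *Let $\ell$ be a floor for $\xi$ and let $\eta>0$. There are $m_0,c_0>0$ such that for $m\ge m_0$, every $n$ and every $T\subset S^{n-1}$,*
$$\mathbf P\Big(\inf_T\|\Phi x\|\ge\ell(\omega(T))-\eta\Big)\ge1-e^{-c_0m}.$$

The proof enlarges the class of sets in three stages:
$$\text{chains}\ \longrightarrow\ \text{sparse vectors}\ \longrightarrow\ \text{sets of size }e^{O(m)}\ \longrightarrow\ \text{all sets}.$$
The next two lemmas are the first two stages. In both, $\ell$ is a floor for $\xi$.

**Lemma 3.** *Fix $K,B,\eta>0$. Consider at most $e^{Bm}$ unit vectors $(\rho_a,s_a)\in\mathbb R\times\mathbb R^n$ with $\|s_a\|_0\le K$, and a unit vector $v\in\mathbb R^m$. Put $\omega=\omega(\{s_a\})$. Then whp*
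$$\min_a\|\rho_av+\Phi s_a\|\ge\ell(\omega+\eta).$$
*In the Rademacher case, whp also $\max_a\|\rho_av+\Phi s_a\|\le1+\omega+\eta$.*

For $v\in\mathbb R^m$, let $[v]$ be $v$ with every coordinate clipped to the interval $[-M/\sqrt m,M/\sqrt m]$.

**Lemma 4.** *Fix $B,\eta>0$ and then a sufficiently large $M$. If $T\subset S^{n-1}$ and $|T|\le e^{Bm}$, then whp*
$$\min_T\|[\Phi x]\|\ge\ell(\omega(T)+\eta).$$
*In the Rademacher case, whp also $\max_T\|[\Phi x]\|\le1+\omega(T)+\eta$.*

Several ingredients are borrowed. The use of conditional entropies one step at a time follows Marton [11] and Talagrand [15]. The separation step in Lemma 3 is a form of Frank's sandwich theorem [5]. Separating large from small coordinates before a Lindeberg exchange is related to the dissection in [13]. Exchanging whole rows by polynomial approximation is familiar from universality proofs such as [12].

### 3.4 Numerical Comparison

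Table 1 compares the guarantees for Rademacher projections.

| Source | Sets | Rows sufficient for escape |
|---|---|---|
| [9, 10, 7] | all | $C(w^2+1)$, with $C$ unspecified |
| [13] | all, with an ambient error | $w^2+o(n)$ |
| [18] | spheres of subspaces | $(1+o(1))w^2$, sharp |
| **this paper** | all | $(1+o(1))w^2/\ln2$, sharp |

*Table 1. Escape thresholds for the projection (1).*

Table 2 gives rounded values of (3). Its last row is the factor by which the worst-case number of rows for signs exceeds that for Gaussians, at distortion $1-L(\epsilon)$. The factor tends to $1$ as $\epsilon\to0$, because $\theta(\mu)\ge\mu$ gives $L(\epsilon)^2\ge1-2\epsilon$.

| $\epsilon$ | 0.162 | 0.321 | 0.539 | 0.662 | 0.833 |
|---|---|---|---|---|---|
| $1-\epsilon$ (Gaussian or $\xi_3$) | 0.838 | 0.679 | 0.461 | 0.338 | 0.167 |
| $L(\epsilon)$ (signs) | 0.835 | 0.667 | 0.418 | 0.261 | 0 |
| $((1-L(\epsilon))/\epsilon)^2$ | 1.03 | 1.08 | 1.16 | 1.25 | 1.44 |

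*Table 2. Worst-case minimal length at width $\epsilon\sqrt m$.*

## 4 Conclusions

We found the exact form of Gordon's theorem for random signs. Its escape constant is $1/\ln2$, which is optimal among all sign ensembles. Averaging three sign matrices restores the Gaussian constant.

Two questions remain. Our errors are additive and we have not quantified $m_0$, so the theorems do not give the leading constant of the distortion when $\omega(T)$ tends to zero quickly. Also, four entry values suffice for the Gaussian constant and two do not, but we do not know whether three suffice.

## A Proofs

We first record some properties of $\theta$. The series $\theta(\mu)^2=\sum_{j\ge1}\mu^{2j}/(j(2j-1))$ shows that $\theta(\mu)\ge\mu$ and that $\theta^2$ is convex as a function of $\mu^2$. Let
$$\hat\theta(\mu)^2=\mu^2+\big(1-\sqrt{1-\mu^2}\big)^2=2-2\sqrt{1-\mu^2}.$$
For $\mu=\tanh a$ we have
$$(\theta^2)'/(\hat\theta^2)'=a/\sinh a,\tag{5}$$
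which is strictly decreasing. By the monotone form of l'Hôpital's rule,
$$\theta^2/\hat\theta^2\ \text{ decreases strictly from }1\text{ to }\ln2\text{ on }(0,1].\tag{6}$$

### A.1 Proof of Lemma 1

*Positivity.* Take $x=\sqrt{\epsilon/2}$ and $\mu=2x\sqrt{1-x^2}\in(0,1)$ in (3). The objective equals $1-\epsilon$. Since $\hat\theta(\mu)=2x$, (6) gives $x\theta(\mu)<\epsilon$. Increasing $\mu$ slightly shows that $L(\epsilon)<1-\epsilon$.

*Monotonicity.* Let $0<\epsilon<\epsilon_*$. In (3) we may restrict to $x\le1/\sqrt2$. Put $\lambda=2x\sqrt{1-x^2}$, so that $\hat\theta(\lambda)=2x$. The problem becomes
$$\text{maximize }\lambda\mu\quad\text{subject to}\quad\hat\theta(\lambda)\theta(\mu)\le2\epsilon,\quad\lambda,\mu\in[0,1].$$
At any optimum $0<\lambda\mu<1$, so the constraint is tight. Moreover $\lambda\le\mu$. Otherwise, by (6), exchanging $\lambda$ and $\mu$ would give an optimum with a slack constraint.

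Freeze an optimal $\mu$, write $\theta=\theta(\mu)$, and let $x$ increase from its optimal value. Put
$$p=\sqrt{1-x^2}/x,\qquad q=\sqrt{p^2-2\mu p+1}.$$
At the optimum $p>1$ and $\lambda=2p/(1+p^2)$. Since $(x,\mu)$ is feasible at $\epsilon'=x\theta$, we have $\bar L(\epsilon')\le x(q+\theta)$. Therefore
$$\Lambda(\epsilon')\ge\frac{1+p^2-(q+\theta)^2}{\theta(q+\theta)}=\frac{2\mu p+\theta^2}{\theta(q+\theta)}-2,$$
with equality at $\epsilon'=\epsilon$. The derivative of the right side in $p$ has the sign of
$$2\mu\theta q-\theta^2(p-\mu)-2\mu(\mu p-1).$$
At the optimum, the AM–GM inequality bounds this by
$$\frac{\mu^2q^2}{p-\mu}-2\mu(\mu p-1)=\frac{\mu(1+p^2)(\lambda-\mu)}{p-\mu}\le0.$$
As $p$ decreases with $x$, the lower right Dini derivative of $\Lambda$ at $\epsilon$ is non-negative. Since $\Lambda$ is continuous, it is non-decreasing. The claim about $\bar L$ follows from $1/\bar L-\bar L=\epsilon\Lambda$. ∎

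### A.2 Proof of Lemma 2

For a chain, write
$$Y_j=\sum_{i\le j}x_i\zeta_i,\quad y_j=\|Y_j\|_{L^2},\quad\bar x_j^2=\sum_{i\le j}x_i^2,\quad\rho_j^2=y_{j-1}^2+x_j^2,\quad c_j=|x_j|\sqrt{2D_j}.$$
Then $y_0=\bar x_0$, $\bar x_k=1$ and $W=\sum_jc_j$.

**(a)** Let $M_j$ and $\Sigma_j$ be the conditional mean and standard deviation of $\zeta_j$ given the earlier variables. Then
$$y_j^2\ge\mathbf E\big[(Y_{j-1}+x_jM_j)^2+x_j^2\min(\Sigma_j,1)^2\big].$$
Compare the random vector $(Y_{j-1}+x_jM_j,\ x_j\min(\Sigma_j,1))$ with $(Y_{j-1},x_j)$. The triangle inequality in $L^2$ and (4) give $y_j\ge\rho_j-\sqrt\kappa\,c_j$. Also $\bar x_j-\rho_j\le(\bar x_{j-1}-y_{j-1})_+$. By induction, $1-y\le\sqrt\kappa\,W$.

The Gibbs variational formula and (4) give
$$\ln\mathbf Ee^{t\xi}=\sup_\nu\big(t\mu-D(\nu\|P)\big)\le\kappa t^2/2.$$
This forces $\kappa\ge1$, and we may take $\tau=\sqrt\kappa$.

**(b)** Let $\mu_j=\|M_j\|_{L^2}$. Jensen's inequality gives $c_j\ge|x_j|\theta(\mu_j)\ge|x_j|\mu_j$. Since $\zeta_j^2=1$, Cauchy–Schwarz gives
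$$|y_j^2-\rho_j^2|\le2|x_j|\mu_jy_{j-1}.\tag{7}$$
Hence $y_j^2\le(y_{j-1}+c_j)^2+x_j^2$. By induction $y_j\le\bar x_j+\sum_{i\le j}c_i$, so $y\le1+W$.

For the lower bound, (7) gives $y_j^2\ge(y_{j-1}-|x_j|\mu_j)^2$, and so $y_{j-1}\le y_j+c_j$. It also gives
$$\rho_j^2-y_j^2\le\Gamma(\rho_j,c_j),\tag{8}$$
where
$$\Gamma(\rho,c)=\max\big\{2\mu x\sqrt{\rho^2-x^2}:0\le x\le\rho,\ x\theta(\mu)\le c\big\}=\rho^2\big(1-L(c/\rho)^2\big).$$
The first expression shows that $\Gamma$ is non-decreasing in $\rho$.

The inequality $y\ge L(W)$ is immediate if $W=0$ or $W\ge\epsilon_*$. Otherwise suppose that $y<L(W)$. Put $z_j=L(W)+\sum_{i>j}c_i$, so that $y_j\le z_j$ and $z_0=\bar L(W)$. We claim that
$$\rho_j^2-y_j^2\le z_{j-1}^2-z_j^2+\Lambda(W)z_0c_j.\tag{9}$$
If $c_j=0$, both sides vanish. If $c_j>0$, then $c_j/z_j\le W/L(W)$, so some $t\in(0,W]$ satisfies $t/L(t)=c_j/z_j$. With $\rho=c_j/t$ we have $z_j=\rho L(t)$ and $z_{j-1}=\rho\bar L(t)$.

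If $\rho_j>\rho$, then (8) would give $y_j\ge\rho_jL(c_j/\rho_j)>\rho L(t)=z_j$. So $\rho_j\le\rho$, and
$$\rho_j^2-y_j^2\le\Gamma(\rho,c_j)=\rho^2-z_j^2=z_{j-1}^2-z_j^2+\Lambda(t)z_{j-1}c_j.$$
Lemma 1 now yields (9).

Summing (9) over $j$, both sides telescope:
$$1-y^2\le z_0^2-L(W)^2+\Lambda(W)z_0W=1-L(W)^2.$$
This contradicts $y<L(W)$. The other requirements for a floor follow from Lemma 1 and $\cosh t\le e^{t^2/2}$. ∎

### A.3 Proof of Lemma 3

Suppose that one of the two bounds fails on an event $\mathcal E$ of probability at least $1/m$. We obtain a contradiction for large $m$. Implied constants depend on $\xi,K,B$.

On $\mathcal E$, choose a violating index $a$ as a function of $\Xi$. Write $\rho_a=x_0$ and $s_a=\sum_{j=1}^kx_je_{I_j}$, where $k\le K$ and the $I_j$ are distinct. Let $I=(I_1,\dots,I_k)$.

*Step 1: regularization.* We shrink $\mathcal E$ three times, keeping its probability at least $m^{-O(1)}$.

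First, fix $k$, and fix each $x_j$ to within $1/m$. Replace the coefficients by those of one representative, so that they form a deterministic unit vector. This changes the norm under study by $O(1/m)$. The vectors $\sum_jx_je_{I_j}$ that occur form a set of width at most $(\omega+O(1/m))\sqrt m$.

Second, colour $[n]$ with $k$ colours and require that $I_j$ has colour $j$ for all $j$. Averaging over random colourings shows that some colouring retains a fraction $k^{-k}$ of the probability.

Third, for $S\subset[k]$ let $\pi_S$ be the law of $I_S=(I_j)_{j\in S}$ given the current event. With conditional probability at least $1/2$ we have $\pi_{[k]}(I)\ge e^{-Bm}/2$. In that case all the integers $n_S=\lfloor-\ln\pi_S(I_S)\rfloor$ lie in $[0,Bm+1]$. Fix their values.

Let $Q$ be probability conditioned on the final event. Under $Q$, the variable $I_S$ takes at most $e^{n_S+1}$ values, each with probability at most $m^{O(1)}e^{-n_S}$. Its entropy $H(S)$ therefore equals $n_S+O(\ln m)$, and
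$$\max_iQ(I_S=i)\le m^{O(1)}e^{-H(S)}.\tag{10}$$

*Step 2: building chains.* Work under $Q$, and let $U$ be an independent uniform row index. Put $\zeta_0=\sqrt m\,v_U$ and $\zeta_j=\Xi_{U,I_j}$, and define
$$\Delta(S)=\mathbf E\,D\big(\mathrm{Law}((\zeta_j)_{j\in S}\mid\zeta_0)\,\big\|\,P^{\otimes S}\big).$$
Consider the submatrix of $\Xi$ with columns $I_S$. By a union bound over the values of $I_S$, its law under $Q$ has density at most $m^{O(1)}e^{n_S}$ with respect to the product law. Its relative entropy is thus at most $H(S)+O(\ln m)$.

Relative entropy with respect to a product law is superadditive over rows, and it is convex. Hence, for a large constant $C'$,
$$m\Delta(S)\le H^+(S):=H(S)+C'|S|\ln m.\tag{11}$$
The function $H^+$ is submodular and vanishes on the empty set.

Every ordering $\prec$ of $[k]$ turns these variables into a chain. All these chains have the same length $y$, with
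$$y^2=\mathbf E_Q\Big\|x_0v+\sum_jx_j\Phi e_{I_j}\Big\|^2.\tag{12}$$
By the chain rule, their conditional relative entropies are
$$D^\prec_j=\Delta(\{i:i\preceq j\})-\Delta(\{i:i\prec j\}).$$

*Step 3: choosing the order.* We claim that the convex hull of the vectors $mD^\prec$ meets
$$\mathcal P=\Big\{t\in\mathbb R^k:\sum_{j\in S}t_j\le H^+(S)\text{ for all }S\Big\}.$$
Otherwise some vector $b$ satisfies $\sup_{t\in\mathcal P}\langle b,t\rangle<\min_\prec\langle b,mD^\prec\rangle$. Since $\mathcal P$ is closed under decreasing coordinates, $b\ge0$. Order $[k]$ by decreasing $b_j$, and let $t$ be the vector of increments of $H^+$ along this order. Submodularity gives $t\in\mathcal P$. Summation by parts and (11) give $\langle b,t\rangle\ge\langle b,mD^\prec\rangle$, a contradiction.

Take $t$ in the intersection. Then $0\le t_j=O(m)$. By concavity of the square root, some ordering gives a chain whose cost satisfies
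$$\sqrt m\,W\le\sum_j|x_j|\sqrt{2t_j}.\tag{13}$$

*Step 4: bounding the cost by the width.* Let $p_j=\mathbf P(\gamma\ge\sqrt{2t_j})$, so that $p_j\ge m^{-O(1)}e^{-t_j}$. Define
$$X=\sum_iQ(I=i)\prod_{j=1}^kp_j^{-1}\,\mathbf 1\big\{\operatorname{sgn}(x_j)g_{i_j}\ge\sqrt{2t_j}\big\}.$$
Then $\mathbf EX=1$. Because of the colouring, two tuples can share an index only in the same position. So (10) and $t\in\mathcal P$ give
$$\mathbf EX^2\le\sum_S\max_iQ(I_S=i)\prod_{j\in S}p_j^{-1}\le m^{O(1)}.$$
Thus $\mathbf P(X>0)\ge m^{-O(1)}$.

When $X>0$, the maximum of $\sum_jx_jg_{i_j}$ over the values $i$ of $I$ is at least the right side of (13). By (F1), the mean of this maximum is at least that quantity minus $O(\sqrt{\ln m})$. Therefore $W\le\omega+o(1)$.

If the lower bound failed on $\mathcal E$, then (12) gives $y\le\ell(\omega+\eta)+o(1)$. This contradicts $y\ge\ell(W)\ge\ell(\omega+\eta)+\eta-o(1)$. If the upper bound failed, then $y\ge1+\omega+\eta-o(1)$, which contradicts $y\le1+W$. ∎

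### A.4 Proof of Lemma 4

We begin with a *layering* observation, used again in A.7. Let $(p_x,q_x)_{x\in T}$ be finitely many pairs of vectors of norm at most $2$, and put
$$\omega^*=m^{-1/2}\,\mathbf E\max_x\big(\langle g',p_x\rangle+\langle g,q_x\rangle\big).$$
Given $g$, define the layers $T_0=T$ and $T_b=\{x:\langle g,q_x\rangle\ge b\sqrt m\}$ for $b=\eta,2\eta,\dots$. Then whp every non-empty layer satisfies
$$\omega(\{p_x:x\in T_b\})+b\le\omega^*+\eta.\tag{14}$$
For $b=0$ this is Jensen's inequality. For $b>0$, apply (F1) to the function $g\mapsto\mathbf E_{g'}\max_x(\langle g',p_x\rangle+\langle g,q_x\rangle)$. Widths are non-negative, so there are at most $\omega^*/\eta+2$ non-empty layers.

We prove the lemma with $C\eta$ in place of $\eta$, for any fixed $M\ge1/\eta$. Write $\omega=\omega(T)$, and note that $\omega\le\sqrt{2B}$. The integer $J$ below is chosen large in terms of $\xi,B,\eta,M$.

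*Step 1: large and small coordinates.* Let $t_j=J^{-2^j}$. For each unit vector $x$ there is $0\le j<J$ such that the coordinates with $t_j^2<|x_i|\le t_j$ have total squared mass at most $1/J$. Splitting $T$ into $J$ parts, we may assume that one threshold $t=t_j$ works for all $x\in T$.

Write $x=s_x+d_x$, where $s_x$ keeps the coordinates with $|x_i|>t$. Then $\|s_x\|_0\le K:=t^{-2}$ and $\|d_x\|_\infty\le1/J$. Moreover,
$$\|(d_x)_S\|^2\le1/J+qKt^4\le(1+q)/J\quad\text{whenever }|S|\le qK.\tag{15}$$

*Step 2: a hybrid projection.* Let $V_x=\Phi s_x+Gd_x/\sqrt m$. By (15), $|\langle s_x,d_{x'}\rangle|\le\sqrt{2/J}$ for all $x,x'\in T$. So for large $J$, (F5) gives
$$\mathbf E\max_x\big(\langle g',s_x\rangle+\langle g,d_x\rangle\big)\le(\omega+\eta)\sqrt m.$$
Use (14) with $(p_x,q_x)=(s_x,d_x)$. Conditionally on $g$ and $h$, apply Lemma 3 to each layer, with $\rho_x=\|d_x\|$ and $v=h/\|h\|$. Also, whp $\|h\|/\sqrt m$ is within $\eta$ of $1$.

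For $x\in T$, let $T_b$ be the highest layer containing $x$. Whp, simultaneously for all $x$,
$$\Big\|\Phi s_x+\frac{\|d_x\|h}{\sqrt m}\Big\|-\frac{\langle g,d_x\rangle}{\sqrt m}\ge\ell(\omega+3\eta-b)-b-2\eta\ge\ell(\omega+5\eta).$$
In the Rademacher case, the same expression with a plus sign is at most $1+\omega+5\eta$. Apply (F4) conditionally on $\Xi$. Whp,
$$\min_x\|V_x\|\ge\ell(\omega+6\eta),\quad\text{and for signs}\quad\max_x\|V_x\|\le1+\omega+6\eta.\tag{16}$$

*Step 3: clipping.* Put $\phi(z)=\min(z^2,M^2)$ and $Z_{k,x}=\sqrt m\,(V_x)_k$. Let $\psi_x$ be numbers independent of row $k$, minimized at $x^*$. Then
$$\min_x\big(\psi_x+Z_{k,x}^2\big)\le\min_x\big(\psi_x+\phi(Z_{k,x})\big)+\big(Z_{k,x^*}^2-M^2\big)_+.$$
Indeed, either the minimizer on the right is not clipped, or the minimum on the right is at least $\psi_{x^*}+M^2$. The last term has mean at most $\mathbf EZ_{k,x^*}^4/M^2\le C\eta^2$. Clipping one row at a time gives
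$$\mathbf E\min_x\|[V_x]\|^2\ge\mathbf E\min_x\|V_x\|^2-C\eta^2.\tag{17}$$
For the maximum we simply use $\|[V_x]\|\le\|V_x\|$.

*Step 4: exchanging rows.* We show that replacing $V_x$ by $\Phi x$ changes $\mathbf E\max_x(\pm\|[V_x]\|^2)$ by at most $C\eta^2$. Put $\beta=B/\eta^2$. The maximum is within $\eta^2$ of
$$\frac1{\beta m}\ln\sum_x\prod_{k=1}^mf(Z_{k,x}),\qquad f=e^{\pm\beta\phi}.$$
Replace $Z_{k,x}$ by $Z'_{k,x}=(\Xi x)_k$ one row at a time. Each exchange changes the expectation by
$$\frac1{\beta m}\,\mathbf E\Big[\ln\sum_x\pi_xf(Z'_{k,x})-\ln\sum_x\pi_xf(Z_{k,x})\Big],\tag{18}$$
where $\pi$ is a probability vector determined by the other rows.

The function $f$ is Lipschitz and takes values in a fixed compact subinterval of $(0,\infty)$. On that interval, approximate $\ln$ to within $\beta\eta^2$ by a polynomial, and expand the powers in (18). It remains to check that, for each fixed $q$,
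$$\sup_{x^1,\dots,x^q\in T}\Big|\mathbf E\prod_{i\le q}f(Z'_{k,x^i})-\mathbf E\prod_{i\le q}f(Z_{k,x^i})\Big|\to0\quad\text{as }J\to\infty,\tag{19}$$
uniformly in $n$ and $T$.

Let $S$ be the union of the supports of the $s_{x^i}$. Split each variable into the contributions of $s_{x^i}$, of $(d_{x^i})_S$, and of $(d_{x^i})_{S^c}$.

- The first contributions are the same in both models.
- The second have $L^2$ norm at most $\sqrt{(1+q)/J}$, by (15).
- The third are independent of the first. In each model they form a sum of independent centered vectors in $\mathbb R^q$. The covariances agree, and the third absolute moments sum to at most $Cq^{3/2}/J$.

The multivariate Lyapunov central limit theorem proves (19). So for large $J$, the absolute value of (18) is at most $C\eta^2/m$, as required.

Finally, changing one row changes $\min_x\|[\Phi x]\|^2$ and $\max_x\|[\Phi x]\|^2$ by at most $M^2/m$. By the bounded differences inequality, both are whp within $\eta^2$ of their means. Combining this with (16), (17) and Step 4, and taking square roots, proves the lemma. ∎

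### A.5 Proof of Theorem 3

By exhausting a countable dense subset, we may assume that $T$ is finite. We may also assume that $\omega=\omega(T)\le1$, since $\ell(t)\le1-t$. Fix a small $\eta$, and then a large integer $J$.

*Step 1: choosing a scale.* Take the partitions from (F2), and let $k_0=\lceil\log_2m\rceil$. For $k_0\le k<k_0+J$, call a cell $A\in\mathcal A_k$ *good* if
$$2^{k/2}\operatorname{diam}A\le C\sqrt m/J.$$
By (F2) and the pigeonhole principle, the good cells cover $T$. There are at most $e^{Bm}$ of them, with $B$ depending only on $J$. Choose a point $x_A$ in each.

Consider a function as in (F1) with Lipschitz constant $\operatorname{diam}A$, where $A\in\mathcal A_k$ is good. It deviates from its mean by $\eta\sqrt m$ with probability at most
$$2\exp(-c\eta^2J^22^k).\tag{20}$$
Since $2^k\ge m$, for large $J$ this allows a union bound over all good cells, with $(3/\eta)^m$ functions for each cell.

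*Step 2: splitting the width.* By (20), whp every good cell satisfies
$$\max_{x\in A}\langle g,x-x_A\rangle\ge w(A)-\eta\sqrt m.$$
For $b=0,\eta,2\eta,\dots$ let $T^b=\{x_A:A\text{ good},\ \omega(A)\ge b\}$. If $T^b$ is non-empty, then whp
$$\max_T\langle g,x\rangle\ge\max_{T^b}\langle g,x\rangle+(b-\eta)\sqrt m.$$
Both maxima concentrate by (F1). So for large $m$,
$$\omega(T^b)\le\omega+2\eta-b.\tag{21}$$

*Step 3: variation inside a cell.* Let $\mathcal U=\{u\in S^{m-1}:\|u\|_\infty\le m^{-1/4}\}$. We claim that whp
$$|\langle u,\Phi(x-x_A)\rangle|\le\tau\,\omega(A)+C\eta\quad\text{for all good }A,\ x\in A,\ u\in\mathcal U.\tag{22}$$

Fix $u\in\mathcal U$. The coordinates of $\Xi^{\mathsf T}u$ are independent copies of a symmetric variable $Y$ of variance one. For large $m$,
$$\mathbf E(Y-t)_+\le\mathbf E\big((\tau+\eta)\gamma-t\big)_+\quad\text{for all }t\ge0.$$
For $t$ above a constant $t_0(\tau,\eta)$, this follows by integrating the bound $\mathbf P(Y>t)\le e^{-t^2/(2\tau^2)}$. For $t\le t_0$, the central limit theorem shows that the left side tends to $\mathbf E(\gamma-t)_+$, uniformly in $t$ and $u$. This limit is strictly smaller than the right side.

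By symmetry the inequality extends to $t<0$, so $Y$ is dominated by $(\tau+\eta)\gamma$ in the convex order. Replacing one coordinate at a time gives
$$\mathbf E\max_{x\in A}\langle u,\Xi(x-x_A)\rangle\le(\tau+\eta)w(A).$$
This maximum is a convex function of $\Xi$ with Lipschitz constant $\operatorname{diam}A$. Apply (20) for all $u$ in an $\eta$-net of $\mathcal U$ of size at most $(3/\eta)^m$. By (F3), passing from the net to $\mathcal U$ costs at most $C\eta$. Since $\mathcal U=-\mathcal U$, this proves (22).

*Step 4: conclusion.* Fix a large $M\ge\eta^{-3}$. We show that whp
$$\min_T\|\Phi x\|\ge\ell(\omega+3\eta)-C\eta.\tag{23}$$
We may assume that $\ell(\omega+3\eta)\ge\eta$. Apply Lemma 4 to each of the boundedly many non-empty sets $T^b$.

Let $x$ lie in a good cell $A$. Choose the multiple $b$ of $\eta$ with $b\le\omega(A)<b+\eta$, and put $v=\Phi x_A$. By (21),
$$\|[v]\|\ge\ell(\omega+3\eta-b)\ge\ell(\omega+3\eta)+\tau b\ge\eta.$$
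So $u=[v]/\|[v]\|$ lies in $\mathcal U$ for large $m$. Since $\langle u,v\rangle\ge\|[v]\|$, (22) gives
$$\|\Phi x\|\ge\langle u,\Phi x\rangle\ge\|[v]\|-\tau b-C\eta.$$
This proves (23).

To obtain exponential probability, let $Z=\min_T\|\Xi x\|^2$, attained at $x^*$. Replacing one row by an independent copy $r'$ increases $Z$ by at most $\langle r',x^*\rangle^2$. So (F6) applies with $v=Cm$, and $Z\ge\mathbf EZ-\eta^2m$ with probability at least $1-e^{-c\eta^4m}$. By (23),
$$\mathbf EZ\ge(1-o(1))\,m\,\big(\ell(\omega+3\eta)-C\eta\big)_+^2.$$
Since $\ell$ is uniformly continuous on $[0,2]$ and $\eta$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Theorem 2

The probability bound is Theorem 3 combined with Lemma 2(a). For signs, (4) reads $\hat\theta^2\le\kappa\theta^2$. So $\kappa(\xi_1)=1/\ln2$ by (6).

Let $\nu$ be a law on the support of $\xi_k$, with mean $\mu$ and standard deviation $\sigma$. Put $D=D(\nu\|P)$ and $\delta=(1-\sigma)_+$. Give $(r_1,\dots,r_k)$ the law with density $(d\nu/dP)(\xi_k)$ on the cube. This law is exchangeable and has relative entropy $D$. Define
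$$M_j=\mathbf E[r_j\mid r_1,\dots,r_{j-1}],\quad z_j=\mathbf EM_j^2,\quad b_j=\sqrt{\operatorname{Var}M_j},\quad u_j=1-\sqrt{1-z_j}.$$
Since $\mathbf EM_j=\mu/\sqrt k$, we have $\sum_jz_j=\mu^2+\sum_jb_j^2$.

*A bound on $\delta$.* Let $\sigma_j$ be the standard deviation of $r_1+\dots+r_j$. Then $\sigma_j^2\ge(\sigma_{j-1}-b_j)^2+(1-u_j)^2$. By Cauchy–Schwarz,
$$\sqrt j\,\sigma_j\ge\sqrt{j-1}\,(\sigma_{j-1}-b_j)+1-u_j.$$
Summing over $j$ and using $\sigma_k=\sqrt k\,\sigma$ gives
$$k\delta\le\sum_j\big(u_j+\sqrt{j-1}\,b_j\big).\tag{24}$$

*A bound on $D$.* Let $z=2u-u^2$. By (5), the derivative of $\theta(\sqrt z)^2$ in $u$ is $2a/\sinh a$, where $\cosh a=1/(1-u)$. Comparing power series gives $(\sinh a)/a\le(2+\cosh a)/3$. So this derivative is at least $2-2u/(3-2u)$. Integrating,
$$\theta(\sqrt z)^2\ge z+\Psi(u),\qquad\Psi(u)=\int_0^u\Big(2v-\frac{2v}{3-2v}\Big)dv.$$
Here $\Psi'$ is concave and $\Psi(1)=2-\frac32\ln3>0.35$. The chain rule and Jensen's inequality give
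$$2D\ge\sum_j\big(z_j+\Psi(u_j)\big).\tag{25}$$

We use the following fact twice. If a function on an interval has a concave derivative that is positive at the left endpoint, then its minimum is at an endpoint.

*The case $k=2$.* The fact applies to $\frac14z+\frac54\Psi(u)-\frac23u^2$ on $[0,1]$. This function is zero at $0$ and positive at $1$, so it is non-negative. By (25), Cauchy–Schwarz and (24),
$$\tfrac54\cdot2D\ge\mu^2+b_2^2+\tfrac23(u_1^2+u_2^2)\ge\mu^2+\tfrac14(b_2+u_1+u_2)^2\ge\mu^2+\delta^2.$$

*The case $k=3$ with $\sigma\ge2/5$.* Put $l=\delta/3\le1/5$. We claim that $\Psi(u)\ge2lu-2l^2$ on $[0,1]$. On $[0,\frac12]$ we have $\Psi'(u)\ge u$, so $\Psi(u)\ge u^2/2\ge2lu-2l^2$. On $[\frac12,1]$ the fact applies, because $\Psi'(\frac12)=\frac12>2l$. At the right endpoint, $\Psi(1)>8/25\ge2l-2l^2$. This proves the claim.

Also $b_j^2\ge2l\sqrt{j-1}\,b_j-(j-1)l^2$. So (25) and (24) give
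$$2D-\mu^2\ge2l\cdot3\delta-9l^2=\delta^2.$$

*The case $k=3$ with $\sigma<2/5$.* The atoms $a$ of $\xi_3$ are spaced $2/\sqrt3$ apart. Gibbs' inequality bounds the entropy of $\nu$:
$$H(\nu)\le\tfrac52\sigma^2+\ln\sum_ae^{-\frac52(a-\mu)^2}\le\sigma+\ln\sum_{j\in\mathbb Z}e^{-10j^2/3}\le\sigma+0.072.$$
The middle step uses that, by Poisson summation, a shifted Gaussian lattice sum is largest at shift zero.

Every atom satisfies $2\ln(1/P(a))-a^2\ge6\ln2-3>1.158$. Hence
$$2D\ge\mu^2+\sigma^2+1.158-2H(\nu)\ge\mu^2+(1-\sigma)^2.$$
Thus $\kappa(\xi_3)\le1$. The reverse inequality was shown in A.2. ∎

### A.7 Proof of Theorem 1

*Part (a), lower bound.* This is Theorem 3 with the floor of Lemma 2(b).

*Part (a), upper bound.* Again assume that $T$ is finite, put $\omega=\omega(T)\le1$, and fix a small $\eta$. Define the norm
$$N(v)=\max\big\{\langle u,v\rangle:\|u\|\le1,\ \|u\|_\infty\le\eta^{-2}m^{-1/2}\big\}.$$
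It is at most the Euclidean norm and is non-decreasing in each $|v_k|$. For large $m$ the maximum is attained in $\mathcal U$. Since $\|v-[v]\|_1\le\sqrt m\,\|v\|^2/M$ and $M\ge\eta^{-3}$,
$$N(v)\le\|[v]\|+\eta\|v\|^2.$$

Use the notation of A.5, with $\tau=1$. Lemma 4, (21) and (F3) give $N(\Phi x_A)\le1+\omega-b+C\eta$. Inequality (22) gives $N(\Phi(x-x_A))\le b+C\eta$. So for every finite $T\subset S^{n-1}$ with $\omega(T)\le1$, whp
$$\max_TN(\Phi x)\le1+\omega(T)+C\eta.\tag{26}$$

It remains to allow test vectors with a few large coordinates. Let $S\subset[m]$ have size $\lfloor\eta^2m\rfloor$, let $p$ be supported on $S$, and let $t\ge0$ satisfy $\|p\|^2+t^2=1$. Put
$$F_{S,p,t}=\max_{x\in T}\big[\langle p,\Phi x\rangle+t\,N((\Phi x)_{S^c})\big].$$
A sign is the conditional expectation of $\sqrt{\pi/2}\,\gamma$ given $\operatorname{sgn}\gamma$. Apply Jensen's inequality to the rows in $S$, and then use the monotonicity of $N$. With $\alpha=\sqrt{\pi/2}\,\|p\|$ we get
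$$\mathbf EF_{S,p,t}\le\mathbf EF',\qquad F'=\max_{x\in T}\big[\alpha\langle g,x\rangle/\sqrt m+t\,N(\Phi x)\big].$$

Use (14) with $(p_x,q_x)=(tx,\alpha x)$, for which $\omega^*=\omega\sqrt{t^2+\alpha^2}$. Then apply (26) to each layer, conditionally on $g$. Whp,
$$F'\le t+\omega\sqrt{t^2+\alpha^2}+C\eta.$$
With $z=\|p\|^2$ and $\omega\le1$,
$$t+\omega\sqrt{t^2+\alpha^2}\le1-\tfrac z2+\omega\Big(1+\big(\tfrac\pi2-1\big)\tfrac z2\Big)\le1+\omega.$$
By (F1), applied in $g$ and then in $R$, the variance of $F'$ is $O(1/m)$. Hence $\mathbf EF_{S,p,t}\le1+\omega+C\eta$ for large $m$.

For each $S$ take an $\eta$-net of the pairs $(p,t)$. For small $\eta$ and large $m$, this gives at most $e^{\eta m}$ triples. Each $F_{S,p,t}$ is a convex $m^{-1/2}$-Lipschitz function of $R$. By (F1) and (F3), whp
$$\sup_{S,p,t}F_{S,p,t}\le1+\omega+C\sqrt\eta.$$

Now let $u\in S^{m-1}$ be arbitrary. Choose $S$ to contain all coordinates with $|u_k|>1/(\eta\sqrt m)$, and put $p=u_S$ and $t=\|u_{S^c}\|$. The vector $u_{S^c}/(t+\eta)$ is admissible in the definition of $N$. So by (F3),
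$$\langle u,\Phi x\rangle\le F_{S,p,t}+C\eta\quad\text{for all }x\in T.$$
Thus whp $\max_T\|\Phi x\|\le1+\omega+C\sqrt\eta$. This maximum is convex and $m^{-1/2}$-Lipschitz in $R$, so (F1) makes the failure probability exponentially small after increasing $C$. Since $\eta$ is arbitrary, part (a) follows.

*Part (b).* Let $(x,\mu)$ attain the minimum in (3). Then $\mu>0$. Define
$$T_m=\big\{\sqrt{1-x^2}\,e_0-x\,e_i:1\le i\le n_m\big\},\qquad n_m=\lfloor e^{m\theta(\mu)^2/2}\rfloor.$$
Its width is at most $x\sqrt{2\ln n_m}\le\epsilon\sqrt m$. Writing $R_i$ for the columns of $R$, the image of the $i$-th vector has squared length
$$1-2x\sqrt{1-x^2}\,\langle R_0,R_i\rangle/m.$$

Let $0<\mu'<\mu$. The events $\langle R_0,R_i\rangle\ge\mu'm$ are independent. By Cramér's theorem, each has probability $e^{-m\theta(\mu')^2/2+o(m)}$. So whp at least one occurs. Letting $\mu'\uparrow\mu$ and using part (a) shows that $\min_{T_m}\|\Phi x\|\to L(\epsilon)$ in probability.

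For $T_m'$ take the unit sphere of $\mathbb R^d$ with $d=\lfloor\epsilon^2m\rfloor$. Its width is at most $\sqrt d$. By the Marchenko–Pastur law, the largest singular value of $\Phi$ on $\mathbb R^d$ is at least $1+\epsilon-o(1)$ in probability. Part (a) gives the matching upper bound. ∎
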